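# Minimax Rates for Online Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online decision-focused learning, a predictive model is updated sequentially and judged by the cost of the decisions it induces. The resulting losses are discontinuous and non-convex in the $m$ model parameters. Under a margin condition of exponent $\beta\in(0,1]$, Capitaine et al. (2025) gave an algorithm based on an offline optimization oracle, with a stated average regret of order $m^{3/4}T^{-1/4}$ over $T$ rounds. Under the same conditions on the data and the model, we show that the minimax rate is $\sqrt{m/T}$ for every $\beta$, with no logarithmic factor in $T$. We attain it with one oracle call per round, by perturbing the cumulative loss with a short multiscale trigonometric sum. This change of perturbation is necessary: with the linearly perturbed oracle used so far, the best exponent attainable with polynomially many queries is exactly $\beta/(2+\beta)$. We also improve the dynamic regret bound to its optimal order.

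## 1 Introduction

A common way to act under uncertainty is to predict the coefficients of an optimization problem and then solve it. Decision-focused learning trains the predictor on the cost of the resulting decision (Wilder et al., 2019; Elmachtoub and Grigas, 2022; Mandi et al., 2024). When the problem is a linear program, this cost is a piecewise constant function of the model parameters.

Capitaine et al. (2025) introduced an online version of this problem, in which covariate distributions and costs change over time. They stated an average static regret of $\tilde O(m^{3/4}n^{3/2}T^{-1/4}+\xi)$, where $n$ is the number of faces of the decision polytope and $\xi$ is the error of an optimization oracle. They also stated an average dynamic regret of $\tilde O(\mathbb E[\sqrt n(1+P_T)^{1/4}T^{-1/4}]+\xi)$, where $P_T$ is a path length. They suggested that discretization might give the rate $T^{-1/2}$, but expected a prohibitive dependence on $m$.

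**Contributions.** We determine the optimal rates for both notions of regret.

(i) We give an algorithm with average static regret $O(\sqrt{m/T})$ that calls the oracle once per round (Theorem 1). Its perturbation has $O(m\ln^2T)$ terms. The bound does not depend on $n$, and the oracle error contributes $\sqrt{m\xi/T}$ instead of $\xi$. A matching lower bound holds for all algorithms (Theorem 4).

(ii) With a linear perturbation, as in Capitaine et al., we obtain the rate $(m/T)^{\beta/(2+\beta)}$ (Theorem 2). No learner making polynomially many black-box queries to such an oracle can improve the exponent of $T$ (Theorem 5).

(iii) We obtain an average dynamic regret of order $(P_T/T)^{\beta/(1+\beta)}$, which is also optimal (Theorems 3 and 4).

The table compares the static rates, for an exact oracle and fixed regularity constants.

| Result | Perturbation | Average static regret |
|---|---|---|
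| Capitaine et al. (2025), $\beta=1$ | linear | $\tilde O(m^{3/4}n^{3/2}T^{-1/4})$ |
| Block et al. (2023), related assumption | linear | $\tilde O(\mathrm{poly}(m)\,T^{-\beta/(4-\beta)})$ |
| Theorems 2 and 5 | linear | $O((m/T)^{\beta/(2+\beta)})$ and $\Omega(T^{-\beta/(2+\beta)})$ |
| Theorems 1 and 4 | trigonometric | order $\sqrt{m/T}$, above and below |

**Additional related work.** Our static algorithms are versions of Follow-the-Perturbed-Leader (FTPL; Kalai and Vempala, 2005). For non-convex Lipschitz losses, linear perturbations were analyzed by Agarwal et al. (2019), Suggala and Netrapalli (2020) and Charikar et al. (2026). The closest work on discontinuous losses is Block et al. (2023), who assume a form of $\beta$-Hölder continuity in expectation. Their rate is $T^{-1/3}$ at best.

For losses with dispersed discontinuities, exponential weights give $\tilde O(T^{-1/2})$ (Cohen-Addad and Kanade, 2017; Balcan et al., 2018), but require sampling from a Gibbs measure that is not log-concave. Buzaglo and Hazan (2026) and Voitovych et al. (2026) obtain $\tilde O(T^{-1/2})$ with Gaussian FTPL for classes of finite VC dimension. Their covariates are, respectively, i.i.d. or smooth with respect to one fixed measure. The margin condition implies neither property, nor any bound on the VC dimension.

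Several of our ingredients are known. Perturbing through features that separate the actions appears in Dudík et al. (2017) and Block and Shetty (2025). Our features are those of Rahimi and Recht (2007), and summing over scales is the idea of chaining (Dudley, 1967; Cesa-Bianchi and Lugosi, 1999). Lemma 2, on near-minimizers of Gaussian processes, is of the kind proved by Block et al. (2022, 2024); see also Ota (2026). We claim no novelty for it. The nested hidden sets in Theorem 5 are inspired by Hazan and Koren (2016).

**Outline.** Section 2 recalls the problem. Section 3 gives the algorithms and their guarantees, and Section 4 the lower bounds. Appendix A lists the classical facts we use, and Appendix B contains the proofs.

**Notation.** Vector norms are Euclidean, $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$. The letter $C$ denotes universal constants that may change between lines. A set is $\epsilon$-separated if its pairwise distances are at least $\epsilon$. A $\delta$-minimizer of $h$ is a point where $h\le\inf h+\delta$.

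## 2 Framework

**Sequential decisions.** We work in the setting of Capitaine et al. (2025), with horizon $T\ge2$. The decision set is a polytope $\mathcal W\subset\mathbb R^d$ with vertices $v_1,\dots,v_K$ and diameter $D_{\mathcal W}$. The learner has a model $g:\Theta\times\mathcal X\to\mathbb R^d$, where $\Theta\subset\mathbb R^m$. Round $t$ has three steps.

1. The learner selects $\theta_t\in\Theta$, and nature draws covariates $X_t$ and a cost vector $c_t=\bar g_t(X_t)$.
2. The learner sees $X_t$ and plays $w_t^\star(\theta_t)$, where $w_t^\star(\theta)$ is the first vertex minimizing $\langle g(\theta,X_t),\cdot\rangle$.
3. The vector $c_t$ is revealed.

Let $\mathcal H_t$ be the $\sigma$-field generated by $(X_s,c_s,\theta_s)_{s\le t}$. Let $\mathcal G_t$ be generated by $\mathcal H_{t-1}$ and the learner's random draws up to the choice of $\theta_t$. As usual for FTPL, nature may adapt to the history but does not see these draws. Thus $(X_t,c_t)$ has the same law given $\mathcal G_t$ as given $\mathcal H_{t-1}$.

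**Regret.** Set $f_t(\theta)=\langle c_t,w_t^\star(\theta)\rangle$ and $F_t(\theta)=\mathbb E[f_t(\theta)\mid\mathcal H_{t-1}]$. The static and dynamic regrets are
$$
\mathfrak R^s_T=\sum_{t=1}^Tf_t(\theta_t)-\inf_{\theta\in\Theta}\sum_{t=1}^T\mathbb E[f_t(\theta)],\qquad
\mathfrak R^d_T=\sum_{t=1}^T\Big(F_t(\theta_t)-\inf_{\theta\in\Theta}F_t(\theta)\Big).
$$

We keep the two assumptions of Capitaine et al. The second concerns the margin
$$
\Delta_t(\theta)=\min_{v_j\ne w_t^\star(\theta)}\langle g(\theta,X_t),v_j-w_t^\star(\theta)\rangle .
$$

**H1.** The set $\Theta$ is compact and convex, with diameter $D_\Theta>0$. Almost surely, $g(\cdot,X_t)$ is continuously differentiable with $\|\nabla_\theta g(\cdot,X_t)\|_{\rm op}\le G$, and $\|c_t\|\le D_{\mathcal Z}$.

**H2.** There are $C_0>0$ and $\beta\in(0,1]$ such that, almost surely, for all $t$, $\theta\in\Theta$ and $\epsilon\in[0,1]$,
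$$
\mathbb P(\Delta_t(\theta)<\epsilon\mid\mathcal H_{t-1})\le C_0\epsilon^\beta .
$$

Enlarging $C_0$ if needed, we take $C_0\ge1$, so that H2 holds for all $\epsilon\ge0$. Our bounds are expressed through
$$
B=D_{\mathcal Z}D_{\mathcal W},\qquad r_0=\min\Big\{D_\Theta,\frac1{GD_{\mathcal W}C_0^{1/\beta}}\Big\},\qquad \kappa=\frac{D_\Theta}{r_0},\qquad \Lambda=\ln\kappa+\frac1\beta .
$$
Here $B$ bounds the cost difference between two decisions. At distances well below $r_0$, moving $\theta$ is unlikely to change the decision.

## 3 Optimal online algorithms for decision-focused learning

**On the role of regularization.** As in Capitaine et al., the oracle receives differentiable surrogates. For $\alpha>0$, let
$$
\tilde w_t(\theta)=\operatorname*{argmin}_{w\in\mathcal W}\{\langle g(\theta,X_t),w\rangle+\alpha\mathcal R(w)\},\qquad \tilde f_t(\theta)=\langle c_t,\tilde w_t(\theta)\rangle,\qquad L_t=\sum_{s\le t}\tilde f_s .
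$$
The regularizer $\mathcal R$ is either the log-barrier of the $n$ faces, for which we set $\nu=n$, or the negative entropy on the simplex, for which we set $\nu=\ln d$. In both cases $\tilde w_t(\theta)$ is a continuous function of $g(\theta,X_t)$, and
$$
\langle g(\theta,X_t),\tilde w_t(\theta)-w\rangle\le\nu\alpha\qquad\text{for all }w\in\mathcal W. \tag{1}
$$
For the barrier, see Boyd and Vandenberghe (2004, §11.2.2). For the entropy, (1) follows from $-\ln d\le\mathcal R\le0$.

We never use the Lipschitz constant of $\tilde f_t$. As a result, $\alpha$ enters the static bounds only through the bias
$$
\varepsilon_\alpha=\tau\ln(e/\tau),\qquad\text{where }\tau=\min\{1,C_0(\nu\alpha)^\beta\}.
$$
This tends to zero with $\alpha$. It is $O(T^{-1/2})$ whenever $\alpha\le\nu^{-1}(C_0\sqrt T\ln T)^{-1/\beta}$.

**Approximate oracles.** We use the following notion from Capitaine et al.

**Definition 1.** A $\xi$-approximate oracle for a class of functions on $\Theta$ is a measurable map $\mathbf O_\xi$ that returns a $\xi$-minimizer of each function in the class.

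Each algorithm below assumes an oracle for the functions it submits. We write $\delta=\max\{B,\xi\}$.

**On the choice of the perturbation.** FTPL is stable when all near-minimizers of the perturbed loss lead to the same decision. A linear perturbation barely distinguishes nearby parameters: at amplitude $\eta$, it confines the near-minimizers only to a radius of order $\eta^{-1/2}$. Fourier features of wavelength $r$ distinguish all pairs at distance at least $r$ equally well. They confine the near-minimizers to radius $r$, except with probability about $1/\eta$. By H2, a failure at a small radius rarely changes the decision, so fine scales need only small amplitudes.

### 3.1 Decision-Focused Multiscale Follow the Perturbed Leader

Algorithm 1 uses the parameters
$$
J=\lceil\log_{16}T\rceil,\quad r_k=4^{-k/\beta}r_0,\quad \eta_k=2^{-k}\sqrt{B\delta T},\quad N=\Big\lceil16\Big(m\ln\frac{25D_\Theta}{r_J}+\ln(2T)\Big)\Big\rceil .
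$$

> **Algorithm 1 (DF-MFTPL).**
> Draw $\omega_1,\dots,\omega_N$ independently from $\mathrm N(0,4I_m)$, and set
> $$\phi(x)=N^{-1/2}\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\in[N]}\in\mathbb R^{2N}.$$
> For $t=1,\dots,T$:
> 1. Draw $\sigma_{t,0},\dots,\sigma_{t,J}$ independently from $\mathrm N(0,I_{2N})$.
> 2. Set $\Psi_t(\theta)=\sum_{k=0}^J\eta_k\langle\sigma_{t,k},\phi(\theta/r_k)\rangle$ and $\theta_t=\mathbf O_\xi(L_{t-1}-\Psi_t)$.
> 3. Observe $X_t$, play $w_t^\star(\theta_t)$ and observe $c_t$.

The perturbation is smooth and consists of $2N(J+1)=O(m\Lambda\ln^2T)$ sinusoids.

**Theorem 1.** *Under H1 and H2, Algorithm 1 satisfies*
$$
T^{-1}\mathbb E[\mathfrak R^s_T]\le T^{-1}\mathbb E\Big[\sum_{t=1}^Tf_t(\theta_t)-\inf_{\theta\in\Theta}\sum_{t=1}^Tf_t(\theta)\Big]\le C\sqrt{\frac{B\max\{B,\xi\}\,m\Lambda}{T}}+5B\varepsilon_\alpha .
$$
*In particular, if $\xi\le B$ and $\alpha\le\nu^{-1}(C_0\sqrt T\ln T)^{-1/\beta}$, then*
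$$
T^{-1}\mathbb E[\mathfrak R^s_T]\le CB\sqrt{m\Lambda/T}.
$$

The proof is in Appendix B.2. Compared with Theorem 1 of Capitaine et al., the rate improves from $m^{3/4}n^{3/2}T^{-1/4}$ to $m^{1/2}T^{-1/2}$, and it holds against the best parameter in hindsight. The constants $G$, $C_0$ and $D_\Theta$ appear only inside a logarithm.

The oracle may also be much less accurate. The earlier rate needs an error $O(T^{-1/4})$ on a sum of up to $T$ losses. Here a constant error preserves the optimal rate, and any $\xi=o(T)$ allows vanishing average regret.

### 3.2 Decision-Focused Follow the Linearly Perturbed Leader

Algorithm 1 submits functions with a trigonometric term, whereas Capitaine et al. submit functions with a linear term. Our analysis improves their bound in the linear case as well.

**Theorem 2.** *Assume H1 and H2, and set*
$$
\zeta=\Big(\frac{m\kappa^2\delta}{BT}\Big)^{\beta/(2+\beta)},\qquad \eta=\frac{BT\zeta}{\sqrt m\,D_\Theta}.
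$$
*Run Algorithm 1 with $\Psi_t(\theta)=\eta\langle\sigma_t,\theta\rangle$ instead, where the $\sigma_t\sim\mathrm N(0,I_m)$ are independent. Then*
$$
T^{-1}\mathbb E[\mathfrak R^s_T]\le9B\zeta+2B\varepsilon_\alpha .
$$

The proof is in Appendix B.3. For $\beta=1$ the rate is $(m/T)^{1/3}$, whose exponent in $T$ agrees with Block et al. (2023). For $\beta<1$ our exponent is strictly better than theirs.

### 3.3 Decision-Focused Follow the Last Minimizer

The dynamic bound of Capitaine et al. is expressed through
$$
P_T=\sum_{t=1}^{T-1}\|\vartheta_{t+1}-\vartheta_t\|,\qquad\text{where }\vartheta_t=\mathbf O_\xi(\tilde f_t).
$$
For this measure of variation, it suffices to play the previous oracle output. This rule is classical for Lipschitz losses (see Yang et al., 2016), and H2 extends it to our setting.

> **Algorithm 2 (DF-FTLM).**
> Start from any $\theta_1\in\Theta$. For $t=1,\dots,T$:
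> 1. Observe $X_t$, play $w_t^\star(\theta_t)$ and observe $c_t$.
> 2. Set $\theta_{t+1}=\vartheta_t=\mathbf O_\xi(\tilde f_t)$.

**Theorem 3.** *Under H1 and H2, Algorithm 2 satisfies*
$$
T^{-1}\mathbb E[\mathfrak R^d_T]\le4B\,\mathbb E\Big[\Big(\frac{P_T}{r_0T}\Big)^{\beta/(1+\beta)}\Big]+\frac{4B}T+3B\varepsilon_\alpha+\xi .
$$

The proof is in Appendix B.4. For $\beta=1$, this doubles the exponent in Theorem 2 of Capitaine et al. It also removes their hypothesis that $(1+P_t)/t$ is non-increasing. In both results, $P_T$ refers to the surrogates at the regularization level that the algorithm uses.

## 4 Lower bounds

Fix $m\ge1$, $\beta\in(0,1]$, $B>0$ and $\kappa\ge1$. In this section, an *instance* is a problem in which $\Theta$ is the unit ball of $\mathbb R^m$, $\mathcal W=[0,1]$, and H1 and H2 hold with $D_{\mathcal Z}=B$, $G=\kappa/2$ and $C_0=1$. Thus $r_0=2/\kappa$.

**Arbitrary learners.** The first result places no limit on computation.

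**Theorem 4.** *The following hold for every learner.*

*(a) On some instance, $T^{-1}\mathbb E[\mathfrak R^s_T]\ge\frac B{256}\min\{1,\sqrt{m\Lambda/T}\}$.*

*(b) For every $P\in(0,r_0T/2]$ and $\alpha>0$, there are an instance and an exact oracle such that $\mathbb E[P_T]\le P$ and*
$$
T^{-1}\mathbb E[\mathfrak R^d_T]\ge\frac B6\Big(\frac P{r_0T}\Big)^{\beta/(1+\beta)}.
$$

The proof is in Appendix B.5. The average regret never exceeds $B$, so Theorems 1 and 4 determine the minimax static regret up to a universal constant, jointly in $T$, $m$, $B$, $\kappa$ and $\beta$. By Jensen's inequality, part (b) matches the leading term of Theorem 3.

**Learners with a linearly perturbed oracle.** A *linear-query learner* sees past covariates and costs, but accesses $g$ only through queries. Before choosing $\theta_t$, it may make queries of two kinds.

1. It submits $\theta\in\Theta$ and receives $g(\theta,X_s)$ and $\nabla_\theta g(\theta,X_s)$ for all $s<t$.
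2. It submits a continuous function $H$ and a vector $\sigma\in\mathbb R^m$. It receives an exact minimizer over $\Theta$, with ties broken adversarially, of
$$
\theta\mapsto H\big(g(\theta,X_1),\dots,g(\theta,X_{t-1})\big)-\langle\sigma,\theta\rangle .
$$

This covers all continuous surrogate losses and all reweightings of the past. It includes both algorithms of Capitaine et al. and the algorithm of Theorem 2.

**Theorem 5.** *There is a universal constant $C$ with the following property. Let $T\ge\max\{2,\kappa^2\}$, $Q\ge1$ and $m\ge C\ln(Q+T)$. For every linear-query learner making at most $Q$ queries in total, there are an instance and a tie-breaking rule such that*
$$
T^{-1}\mathbb E[\mathfrak R^s_T]\ge\frac B{2048}\Big(\frac{\kappa^2}T\Big)^{\beta/(2+\beta)}.
$$

The proof is in Appendix B.6. The bound matches Theorem 2 up to a factor $O(m^{\beta/(2+\beta)})$. For $Q$ polynomial in $T$, one may take $m=O(\ln T)$, and this factor is logarithmic. In particular, no such learner attains the rate of Theorem 1.

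**Remark.** Capitaine et al. state their rates for all $\beta$. Their lemmas, however, give a regularization bias of order $\alpha^\beta$, which their theorems record as $\alpha$. We therefore read their rates as those of the case $\beta=1$. Theorem 5 shows that their static rate cannot hold for $\beta<2/3$.

## 5 Conclusion

Under the margin condition, online decision-focused learning has minimax average static regret of order $B\min\{1,\sqrt{m\Lambda/T}\}$. One oracle call per round attains this rate, whereas linear perturbations only reach the exponent $\beta/(2+\beta)$.

Like the earlier guarantees, ours are relative to a non-convex optimization oracle. We do not claim that gradient methods implement this oracle, and we report no experiments. Our lower bounds use nonlinear models, so we leave open whether linear perturbations can suffice when $g$ is linear in $\theta$. Finally, $P_T$ may grow linearly even for i.i.d. data. Optimal oracle-based bounds in terms of the minimizers of $F_t$ would therefore be of interest.

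## A Background

**(F1) Volume bounds.** In $\mathbb R^m$, an $\epsilon$-separated subset of a ball of radius $R$ has at most $(1+2R/\epsilon)^m$ points. Covering that ball takes at least $(R/\epsilon)^m$ balls of radius $\epsilon$. A maximal $\epsilon$-separated subset of a set is an $\epsilon$-net of it.

**(F2) Gaussian matrices** (Davidson and Szarek, 2001). If $A\in\mathbb R^{N\times m}$ has independent standard Gaussian entries, then $\mathbb P(\|A\|_{\rm op}>\sqrt N+\sqrt m+u)\le e^{-u^2/2}$ for $u\ge0$.

**(F3) Entropy integral** (Dudley, 1967). If a bounded set $S$ has covering numbers $\mathsf N(S,\epsilon)$ and $\sigma$ is a standard Gaussian vector, then
$$
\mathbb E\sup_{x\in S}\langle\sigma,x\rangle\le C\int_0^{\operatorname{diam}S}\sqrt{\ln\mathsf N(S,\epsilon)}\,d\epsilon .
$$

**(F4) Khinchin's inequality** (Szarek, 1976). A sum of $l$ independent uniform signs has expected absolute value at least $\sqrt{l/2}$.

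## B Proofs

### B.1 Preliminary lemmas

For $\theta\in\Theta$ and $r\ge0$, define
$$
Y_t(\theta,r)=\min\Big\{1,\frac{\nu\alpha}{(\Delta_t(\theta)-GD_{\mathcal W}r)_+}\Big\},\qquad \mu(r)=(r/r_0)^\beta+\varepsilon_\alpha ,
$$
with $Y_t=1$ when the denominator vanishes.

**Lemma 1.** *Assume H1 and H2.*

*(a) If $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|\le r$, then $|\tilde f_t(\theta')-f_t(\theta)|$ and $|f_t(\theta')-f_t(\theta)|$ are at most $BY_t(\theta,r)$.*

*(b) If $(\theta,r)$ is $\mathcal G_t$-measurable, then $\mathbb E[Y_t(\theta,r)\mid\mathcal G_t]\le\mu(r)$.*

*(c) If $r$ is deterministic and each $u_t\in\Theta$ is $\mathcal G_t$-measurable, then $\mathbb E\exp\big(\sum_{t=1}^TY_t(u_t,r)-2T\mu(r)\big)\le1$.*

*Proof.* (a) Let $v=w_t^\star(\theta)$, and let $w$ be $\tilde w_t(\theta')$ or $w_t^\star(\theta')$. Write $w=(1-\lambda)v+\lambda v'$, where $\lambda\in[0,1]$ and $v'$ is a convex combination of the other vertices. Then $\|w-v\|\le\lambda D_{\mathcal W}$. By H1 and (1),
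$$
\lambda\Delta_t(\theta)\le\langle g(\theta,X_t),w-v\rangle\le\langle g(\theta',X_t),w-v\rangle+\lambda GD_{\mathcal W}r\le\nu\alpha+\lambda GD_{\mathcal W}r .
$$
Hence $\lambda\le Y_t(\theta,r)$. The claim follows from $|\langle c_t,w-v\rangle|\le B\lambda$.

(b) We may assume $\tau<1$, since otherwise $\varepsilon_\alpha=1$. For $y\in(0,1)$, the event $Y_t(\theta,r)>y$ implies $\Delta_t(\theta)<GD_{\mathcal W}r+\nu\alpha/y$. The law of $X_t$ given $\mathcal G_t$ satisfies H2. Using $(a+b)^\beta\le a^\beta+b^\beta$ and $y^{-\beta}\le1/y$, we get
$$
\mathbb P(Y_t(\theta,r)>y\mid\mathcal G_t)\le(r/r_0)^\beta+\min\{1,\tau/y\}.
$$
Integrate over $y$, noting that $\int_0^1\min\{1,\tau/y\}\,dy=\varepsilon_\alpha$.

(c) Since $e^y\le1+2y$ on $[0,1]$, part (b) gives $\mathbb E[e^{Y_t(u_t,r)}\mid\mathcal G_t]\le e^{2\mu(r)}$. The variable $Y_t(u_t,r)$ is $\mathcal G_{t+1}$-measurable, so successive conditioning proves the claim. ∎

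For a continuous map $\psi:\Theta\to\mathbb R^l$ and $\sigma\sim\mathrm N(0,I_l)$, write $\mathrm{gw}(\psi)=\mathbb E\max_\theta\langle\sigma,\psi(\theta)\rangle\ge0$.

**Lemma 2.** *Let $h:\Theta\to\mathbb R$ be continuous and $\eta,\delta,u>0$. The set $S$ of $\delta$-minimizers of $h-\eta\langle\sigma,\psi\rangle$ satisfies*
$$
\mathbb P(\operatorname{diam}\psi(S)\ge u)\le\frac{4\pi\delta\,\mathrm{gw}(\psi)}{\eta u^2}.
$$

*Proof.* The function $V(z)=\max_\theta\{\eta\langle z,\psi(\theta)\rangle-h(\theta)\}$ is convex. Let $\sigma'$ be an independent copy of $\sigma$, and set
$$
s=\frac{2\sqrt{2\pi}\,\delta}{\eta u},\qquad \Gamma=\mathbb E[V(\sigma+s\sigma')\mid\sigma]-V(\sigma).
$$
Jensen's inequality gives $\Gamma\ge0$. Since $\sigma+s\sigma'$ has the law of $\sqrt{1+s^2}\,\sigma$,
$$
\mathbb E\Gamma\le\eta\big(\sqrt{1+s^2}-1\big)\mathrm{gw}(\psi)\le\eta s^2\,\mathrm{gw}(\psi)/2 .
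$$
Suppose that $\operatorname{diam}\psi(S)\ge u$. By compactness, some $\theta,\theta'\in S$ satisfy $\|\psi(\theta)-\psi(\theta')\|\ge u$. Restricting the maximum in $V$ to these two points gives
$$
\Gamma\ge-\delta+\eta s\,\mathbb E_{\sigma'}\max\{\langle\sigma',\psi(\theta)\rangle,\langle\sigma',\psi(\theta')\rangle\}\ge-\delta+\frac{\eta su}{\sqrt{2\pi}}=\delta .
$$
By Markov's inequality, the probability of this event is at most $\eta s^2\mathrm{gw}(\psi)/(2\delta)$, which is the stated bound. ∎

**Lemma 3.** *Let $R\ge1$ and $N\ge16(m\ln(25R)+\ln(2T))$. With probability at least $1-1/T$, the map $\phi$ of Algorithm 1 is $6$-Lipschitz and*
$$
\|\phi(x)-\phi(y)\|\ge1/2\qquad\text{whenever }1\le\|x-y\|\le R .
$$

*Proof.* Let $\Omega$ be the matrix with rows $\omega_j$, and let $v=x-y$. Then
$$
\|\phi(x)-\phi(y)\|^2=\|\phi(v)-\phi(0)\|^2=\frac2N\sum_{j=1}^N(1-\cos\langle\omega_j,v\rangle)\le\frac{\|\Omega v\|^2}N .
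$$
By (F2) and $N\ge m$, we have $\|\Omega\|_{\rm op}\le6\sqrt N$ except with probability $e^{-N/2}\le1/(2T)$. This gives the Lipschitz bound.

If $\|v\|\ge1$, then $\mathbb E\cos\langle\omega_j,v\rangle=e^{-2\|v\|^2}\le e^{-2}$. Hoeffding's inequality yields
$$
\mathbb P(\|\phi(v)-\phi(0)\|<1)\le\exp\big(-N(1/2-e^{-2})^2/2\big)\le e^{-N/16}.
$$
By (F1), the set $\{1\le\|v\|\le R\}$ contains a $1/12$-net with at most $(25R)^m$ points. Except with probability $1/(2T)$, every net point satisfies $\|\phi(v)-\phi(0)\|\ge1$. On both good events, every point of the set satisfies $\|\phi(v)-\phi(0)\|\ge1-6/12$. ∎

The next lemma is a form of the be-the-leader argument. The radius $\rho_t$ in it is determined before $X_t$ is drawn, which is what allows H2 to be applied.

**Lemma 4.** *Assume H1 and H2. Let $\Psi$ be a centered random continuous function on $\Theta$ with $\mathbb E\max|\Psi|<\infty$. In each round, draw a fresh copy $\Psi_t$ and set $\theta_t=\mathbf O_\xi(L_{t-1}-\Psi_t)$. Let $S_t$ be the set of $\delta$-minimizers of $L_{t-1}-\Psi_t$, and let $\rho_t=\operatorname{diam}S_t$. Then $\tilde{\mathfrak R}_T=\sum_tf_t(\theta_t)-\min L_T$ satisfies*
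$$
\mathbb E\tilde{\mathfrak R}_T\le\mathbb E\max\Psi+B\sum_{t=1}^T\mathbb E\min\{1,(\rho_t/r_0)^\beta\}+BT\varepsilon_\alpha .
$$

*Proof.* Let $\theta_t^+$ minimize $L_t-\Psi_t$. Any two values of $\tilde f_t$ differ by at most $B\le\delta$, so $\theta_t^+\in S_t$. Also $\theta_t\in S_t$, since $\xi\le\delta$. Lemma 1(a) therefore gives
$$
\min(L_t-\Psi_t)-\min(L_{t-1}-\Psi_t)\ge\tilde f_t(\theta_t^+)\ge f_t(\theta_t)-BY_t(\theta_t,\rho_t).
$$
For a fixed function $h$, let $\Phi(h)=\mathbb E\min(h-\Psi)$. Nature does not see $\Psi_t$, so $\Psi_t$ is independent of $(L_{t-1},L_t)$. The left side thus has expectation $\mathbb E[\Phi(L_t)-\Phi(L_{t-1})]$. Summing over $t$,
$$
\mathbb E\sum_tf_t(\theta_t)\le\mathbb E\Phi(L_T)-\Phi(0)+B\sum_t\mathbb EY_t(\theta_t,\rho_t).
$$
We have $-\Phi(0)=\mathbb E\max\Psi$, and $\Phi(L_T)\le\min L_T$ because $\Psi$ is centered. Finally, $(\theta_t,\rho_t)$ is $\mathcal G_t$-measurable, so Lemma 1(b) and $Y_t\le1$ bound the last sum. ∎

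### B.2 Proof of Theorem 1

The first inequality holds because $\mathbb E\inf\le\inf\mathbb E$. For the second, we may assume $m\Lambda\le T$, since the average regret is at most $B$.

In Steps 1 to 3, we condition on frequencies $(\omega_j)$ satisfying the conclusion of Lemma 3 with $R=D_\Theta/r_J$. The frequencies are $\mathcal G_1$-measurable, so Lemma 4 applies conditionally. Write $\phi_k=\phi(\cdot/r_k)$.

*Step 1: widths.* The map $\phi_k$ is $6/r_k$-Lipschitz and takes values in the unit sphere. By (F1), for $\epsilon\le2$,
$$
\mathsf N(\phi_k(\Theta),\epsilon)\le\Big(1+\frac{12D_\Theta}{\epsilon r_k}\Big)^m\le\Big(\frac{14D_\Theta}{\epsilon r_k}\Big)^m .
$$
Since $\ln(D_\Theta/r_k)=\ln\kappa+k\beta^{-1}\ln4$, (F3) gives
$$
\mathrm{gw}(\phi_k)\le C\sqrt{m\big(1+\ln(D_\Theta/r_k)\big)}\le C\sqrt{(k+1)m\Lambda}. \tag{2}
$$

*Step 2: one scale.* If $\rho_t>r_k$, then $S_t$ contains two points whose distance, divided by $r_k$, lies in $[1,R]$. Hence $\operatorname{diam}\phi_k(S_t)\ge1/2$. Condition on $L_{t-1}$ and on $(\sigma_{t,k'})_{k'\ne k}$, and apply Lemma 2 to $\sigma_{t,k}$. This gives
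$$
\mathbb P(\rho_t>r_k)\le16\pi\delta\,\mathrm{gw}(\phi_k)/\eta_k . \tag{3}
$$

*Step 3: summing over scales.* For every $\rho\ge0$,
$$
\min\{1,(\rho/r_0)^\beta\}\le4^{-J}+\sum_{k=0}^J4^{1-k}\mathbf 1\{\rho>r_k\}.
$$
Indeed, if $\rho\le r_J$, the left side is at most $4^{-J}$. Otherwise it is at most $4^{1-k}$, where $k$ is the least index with $\rho>r_k$.

We also have $\mathbb E\max\Psi_t\le\sum_k\eta_k\mathrm{gw}(\phi_k)$ and $4^{-J}\le T^{-1/2}$. Lemma 4 and (3) now give
$$
\begin{aligned}
\mathbb E\tilde{\mathfrak R}_T&\le\sum_{k=0}^J\mathrm{gw}(\phi_k)\Big(\eta_k+\frac{64\pi\,4^{-k}B\delta T}{\eta_k}\Big)+B\sqrt T+BT\varepsilon_\alpha\\
&=(1+64\pi)\sqrt{B\delta T}\sum_{k=0}^J2^{-k}\mathrm{gw}(\phi_k)+B\sqrt T+BT\varepsilon_\alpha .
\end{aligned}
$$
By (2), the last sum is at most $C\sqrt{m\Lambda}$. The excluded frequencies have probability at most $1/T$, and $\tilde{\mathfrak R}_T\le BT$ always. Unconditionally, therefore,
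$$
\mathbb E\tilde{\mathfrak R}_T\le C\sqrt{B\delta m\Lambda T}+BT\varepsilon_\alpha . \tag{4}
$$

*Step 4: returning to the true losses.* Set $x=\sqrt{m\Lambda/T}\le1$ and $r=r_0x^{1/\beta}$. By (F1), $\Theta$ contains an $r$-net $\mathcal N$ with
$$
\ln|\mathcal N|\le m\ln(3\kappa)+\frac m\beta\ln\frac1x\le2m\Lambda+\frac{m\Lambda}x\le3Tx .
$$
Applying Lemma 1(a) at the nearest net point gives
$$
\min L_T-\inf_\theta\sum_tf_t(\theta)\le\sup_\theta\sum_t(\tilde f_t-f_t)(\theta)\le2B\max_{\theta\in\mathcal N}\sum_tY_t(\theta,r).
$$
By Lemma 1(c) and Jensen's inequality, the last maximum has expectation at most $\ln|\mathcal N|+2T\mu(r)\le5Tx+2T\varepsilon_\alpha$. Combining this with (4) and dividing by $T$ completes the proof. ∎

### B.3 Proof of Theorem 2

The map $\psi(\theta)=\theta$ has $\mathrm{gw}(\psi)\le\sqrt mD_\Theta$, so $\mathbb E\max\Psi_t\le BT\zeta$. Lemma 2 gives $\mathbb P(\rho_t\ge u)\le a^2/u^2$, where $a^2=4\pi\delta\sqrt mD_\Theta/\eta$. Hence
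$$
\mathbb E\rho_t\le\int_0^\infty\min\{1,a^2/u^2\}\,du=2a .
$$
Our choice of $\eta$ gives
$$
(2a/r_0)^2=\frac{16\pi m\kappa^2\delta}{BT\zeta}=16\pi\zeta^{2/\beta}.
$$
By Jensen's inequality, $\mathbb E(\rho_t/r_0)^\beta\le(16\pi)^{\beta/2}\zeta\le8\zeta$. Lemma 4 then yields $\mathbb E\tilde{\mathfrak R}_T\le9BT\zeta+BT\varepsilon_\alpha$.

Finally, Lemma 1(a) and (b) with $r=0$ give $\mathbb E\min L_T\le\inf_\theta\sum_t\mathbb Ef_t(\theta)+BT\varepsilon_\alpha$. ∎

### B.4 Proof of Theorem 3

For every $\theta$, Lemma 1(a) and the oracle guarantee give $f_t(\theta)\ge\tilde f_t(\vartheta_t)-\xi-BY_t(\theta,0)$. Take expectations given $\mathcal H_{t-1}$, apply Lemma 1(b), and take the infimum over $\theta$. Summing over $t$ yields
$$
\mathbb E\mathfrak R^d_T\le\mathbb E\sum_t\big(f_t(\theta_t)-\tilde f_t(\vartheta_t)\big)+T\xi+BT\varepsilon_\alpha . \tag{5}
$$

Fix $r>0$. Each term of the sum is at most $B$. If $t\ge2$ and $\|\vartheta_t-\vartheta_{t-1}\|\le r$, it is at most $BY_t(\theta_t,r)$. There are at most $1+P_T/r$ other rounds. Thus, for all $r>0$ simultaneously,
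$$
\sum_t\big(f_t(\theta_t)-\tilde f_t(\vartheta_t)\big)\le B\Big(1+\frac{P_T}r+\sum_tY_t(\theta_t,r)\Big). \tag{6}
$$

To choose $r$ as a function of $P_T$, let $\varrho_i=r_0(i/T)^{1/\beta}$ for integers $i\ge1$, and set
$$
\Xi=\sup_{i\ge1}\Big\{\sum_tY_t(\theta_t,\varrho_i)-3i-2T\varepsilon_\alpha\Big\}.
$$
Since $T\mu(\varrho_i)=i+T\varepsilon_\alpha$, Lemma 1(c) gives $\mathbb Ee^\Xi\le\sum_{i\ge1}e^{-i}<1$. Hence $\mathbb E\Xi\le0$.

Let $x=T(P_T/(r_0T))^{\beta/(1+\beta)}$ and $i=\lfloor x\rfloor+1$. Then $P_T/\varrho_i\le x$. At $r=\varrho_i$, the right side of (6) is therefore at most $B(4+4x+\Xi+2T\varepsilon_\alpha)$. Substituting into (5) proves the theorem. ∎

### B.5 Proof of Theorem 4

All our lower bounds use the following construction. Fix $p\in(0,1]$, and set
$$
r=4r_0p^{1/\beta},\qquad b(v)=(1-\|v\|^2/r^2)_+^2 .
$$
Let each of $A_1,A_2,\dots$ be a finite $2r$-separated subset of $\Theta$. Covariates are either a symbol $\circ$ or pairs $(i,u)$ with $u\in(0,1)$. The model is
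$$
g(\theta,\circ)=1,\qquad g(\theta,(i,u))=2p^{1/\beta}\Big(u-\sum_{x\in A_i}b(\theta-x)\Big).
$$
Given the past, round $t$ is *active* with probability at most $p$. In that case $X_t=(i_t,U_t)$, where $i_t$ is determined by the past and $U_t$ is a fresh uniform variable on $(0,1)$. Otherwise $X_t=\circ$.

**Lemma 5.** *If $|c_t|\le B$ for all $t$, this construction is an instance. In inactive rounds, $w_t^\star\equiv0$. In active rounds, $w_t^\star=1$ on $A_{i_t}$, and $w_t^\star=0$ at distance at least $r$ from $A_{i_t}$.*

*Proof.* The function $b$ is continuously differentiable with $\|\nabla b\|\le2/r$. The bumps in each sum are nonzero on disjoint open balls. Hence $\|\nabla_\theta g\|\le4p^{1/\beta}/r=1/r_0=\kappa/2$.

The margin equals $|g|$. For $\epsilon\le1$, the conditional probability that $|g(\theta,X_t)|<\epsilon$ is at most
$$
p\min\{1,\epsilon p^{-1/\beta}\}\le p\,(\epsilon p^{-1/\beta})^\beta=\epsilon^\beta .
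$$
The remaining claims hold because the decision is $1$ where $g<0$ and $0$ where $g>0$. ∎

In both parts of Theorem 4, rounds are active independently with probability $p$, and $c_t=Be_t$ for a sequence $e\in\{-1,1\}^T$. Each $e$ defines an instance, and we average over a uniform $e$. The sign $e_t$ is independent of the decision in round $t$, so the learner's averaged loss is zero. It remains to bound the comparators.

*Proof of (a).* Take $p=1/64$. By (F1), $\Theta$ contains a $2r$-separated set of cardinality
$$
M\ge(2r)^{-m}=(\kappa\,64^{1/\beta}/16)^m\ge(\kappa\,4^{1/\beta})^m .
$$
Thus $\log_2M\ge m\Lambda+1$, and $k=\min\{T,\lfloor\log_2M\rfloor\}$ satisfies $k\ge\min\{T,m\Lambda\}$.

Index $2^k$ of these points as $x_z$, for $z\in\{0,1\}^k$, and let $A_i=\{x_z:z_i=1\}$. Split $[T]$ into $k$ blocks, each of length at least $T/(2k)$, and use $i_t=i$ throughout block $i$.

Let $E_i$ be the sum of the signs in block $i$, and choose $z_i=\mathbf 1\{E_i<0\}$. For fixed $e$, Lemma 5 gives
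$$
\sum_t\mathbb Ef_t(x_z)=-Bp\sum_{i=1}^k(-E_i)_+ .
$$
By symmetry and (F4), the average of $(-E_i)_+$ is at least $\frac14\sqrt{T/k}$. Some $e$ therefore has $\mathbb E\mathfrak R^s_T\ge B\sqrt{kT}/256$. ∎

*Proof of (b).* Take $p=(P/(8r_0T))^{\beta/(1+\beta)}$. Then $2prT=P$, and
$$
r=4r_0\big(P/(8r_0T)\big)^{1/(1+\beta)}\le r_0\le2 .
$$
Choose $x_0,x_1\in\Theta$ at distance $r$, and use $A_1=\{x_1\}$ in every active round.

In an active round, $g$ is largest at $x_0$ and smallest at $x_1$, and $\tilde w_t$ is a non-increasing function of $g$. In an inactive round, $\tilde f_t$ is constant. An exact oracle may therefore return $x_1$ when the round is active and $e_t=-1$, and $x_0$ otherwise. This gives $\mathbb EP_T\le2prT=P$ for every $e$.

Moreover, $\inf F_t\le-Bp\,\mathbf 1\{e_t=-1\}$. Some $e$ therefore has $T^{-1}\mathbb E\mathfrak R^d_T\ge Bp/2$. The claim follows from $2\cdot8^{\beta/(1+\beta)}\le6$. ∎

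### B.6 Proof of Theorem 5

We hide bumps on nested spheres, so that each layer lies in the convex hull of the previous one. A linear term then cannot expose a layer before the data do. Set
$$
\gamma=(T\kappa^\beta)^{-1/(2+\beta)},\qquad M=\lceil\gamma^{-2}\rceil,\qquad p=(\gamma\kappa/512)^\beta,\qquad q=\frac1{4T(Q+T)} .
$$
Since $T\ge\kappa^2$, we have $\gamma^{-2}=T(\kappa^2/T)^{\beta/(2+\beta)}\in[1,T]$, $M\le T$ and $p\le1$. The bump radius is $r=\gamma/64$, and
$$
\gamma^{-2}/512\le pT=512^{-\beta}\gamma^{-2}\le M. \tag{7}
$$

*Step 1: a random instance.* Let $\mathcal N$ be a maximal $\gamma/8$-separated subset of the unit sphere. Give each $a\in\mathcal N$ an independent label $\ell(a)$, equal to each $j\in[M]$ with probability $q$, and to $0$ otherwise. For $j\in[M]$, let
$$
R_j=\tfrac12(1-\gamma^2/2)^{j-1}\in[1/4,1/2].
$$
If $\ell(a)=j\ge1$, we call $R_ja$ a *center of label $j$*.

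For unit vectors $a,a'$, we have $\|sa-s'a'\|^2=(s-s')^2+ss'\|a-a'\|^2$. The segments $\{sa:1/4\le s\le1/2\}$, for $a\in\mathcal N$, are therefore at mutual distance at least $\gamma/32=2r$.

Apply Lemma 5, where $A_j$ is the set of centers of label at least $j$, and $c_t=-B$. Each round is active with probability $p$ until $M$ active rounds have occurred, and inactive afterwards. The $j$-th active round uses $A_j$. The covariates are independent of the labels.

*Step 2: each layer shields the deeper ones.* Fix $a\in\mathcal N$. The unit vectors within $3\gamma/8$ of $a$ project onto a ball of radius at least $\gamma/4$ in $a^\perp$. They are covered by the balls of radius $\gamma/8$ around the points of $\mathcal N$ within $\gamma/2$ of $a$. By (F1), there are at least $2^{m-1}$ such points.

Let $\mathcal E$ be the event that, for every $a\in\mathcal N$, each label in $[M]$ occurs within $\gamma/2$ of $a$. Since $|\mathcal N|\le(17\sqrt T)^m$,
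$$
\mathbb P(\mathcal E^c)\le T(17\sqrt T)^m\exp(-q2^{m-1})\le1/4,
$$
provided $m\ge C\ln(Q+T)$ with $C$ large enough.

On $\mathcal E$, for each $j\in[M]$, every unit vector is within $\gamma$ of a point of $\mathcal N$ with label $j$. So for every $\sigma\in\mathbb R^m$, there is a center $x$ of label $j$ such that
$$
\langle\sigma,x\rangle\ge R_j(1-\gamma^2/2)\|\sigma\|\ge\langle\sigma,y\rangle\qquad\text{for all centers }y\text{ of label}>j. \tag{8}
$$

*Step 3: a simulated run.* Fix the covariates and the learner's random draws. The learner is at *stage $j$* when exactly $j$ active rounds have been completed. At stage $j$, call a point *hidden* if it is at distance less than $r$ from a center of label greater than $j$. Let $g^{(j)}$ be the model with those centers deleted.

In the simulated run, each query at stage $j$ is answered using $g^{(j)}$, with ties broken lexicographically. A *probe* is a point of this run that is submitted in a query of the first kind, returned by a query of the second kind, or played. There are at most $Q+T$ probes.

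A probe at stage $j$ depends on the labels only through $(\ell(a)\mathbf 1\{\ell(a)\le j\})_{a\in\mathcal N}$. It is at distance less than $r$ from at most one of the segments of Step 1. Given these truncated labels, it is therefore hidden with probability at most
$$
\frac{(M-j)q}{1-jq}\le Mq\le Tq .
$$
By a union bound, the event $\mathcal F$ that no probe is hidden has probability at least $3/4$.

*Step 4: the simulation is exact on $\mathcal E\cap\mathcal F$.* We specify the tie-breaking rule of the true oracle. At stage $j$, it returns the answer computed from $g^{(j)}$ if that point minimizes the true objective, and the lexicographically smallest true minimizer otherwise. We show by induction on the queries that the true and simulated runs coincide on $\mathcal E\cap\mathcal F$.

The models $g$ and $g^{(j)}$ have the same values and gradients at points that are not hidden. Queries of the first kind thus receive the same answers.

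For a query of the second kind at stage $j$, let $h$ and $h^{(j)}$ be the true and simulated objectives. If $j=0$, they are equal, because all past covariates are $\circ$. Suppose that $j\ge1$. The objectives agree at points that are not hidden. Any hidden point has the form $y+v$, where $y$ is a center of label greater than $j$ and $\|v\|<r$. Take $x$ from (8). The point $x+v$ lies in $\Theta$ and is not hidden.

Both $x$ and $y$ belong to $A_1,\dots,A_j$, so $g(x+v,X_s)=g(y+v,X_s)$ for every past round $s$. By (8),
$$
h(y+v)\ge h(x+v)=h^{(j)}(x+v).
$$
Hence $\min h\ge\min h^{(j)}$. On $\mathcal F$, the simulated answer is not hidden, so $h$ takes the value $\min h^{(j)}$ there. It is therefore a true minimizer, and the oracle returns it.

*Step 5: the regret.* Let $x^\star$ be a center of largest label, or any point of $\Theta$ if there is no center. By Lemma 5, it minimizes every $f_t$. Thus $\sum_t(f_t(\theta_t)-f_t(x^\star))\ge0$ always.

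On $\mathcal E\cap\mathcal F$, the point $x^\star$ has label $M$, so its loss is $-B$ in every active round. The parameter played in the $j$-th active round is a probe of stage $j-1$. It is at distance at least $r$ from $A_j$, so its loss is $0$.

Given the covariates, $\mathcal E\cap\mathcal F$ has probability at least $1/2$. The number of active rounds is distributed as $\min\{M,Z\}$, where $Z\sim\mathrm{Bin}(T,p)$. For integers $z\ge0$, we have $\min\{M,z\}\ge z-z(z-1)/(2M)$. By (7), the expected regret, averaged over the labels, is at least
$$
\frac B2\,\mathbb E\min\{M,Z\}\ge\frac B2\Big(pT-\frac{(pT)^2}{2M}\Big)\ge\frac{BpT}4\ge\frac{B\gamma^{-2}}{2048}.
$$
Some fixed labeling attains this bound. Dividing by $T$ completes the proof. ∎
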